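# Statistical Query Lower Bounds for Separable Top-k Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

Smoothing helps gradient descent minimize the top-$k$ hinge loss. We ask how much any loss or architecture can achieve in the worst case, when a perfect linear top-$k$ classifier exists. For fixed $k<n$ and $\varepsilon>0$, we construct distributions with $n$ classes and $d$ binary features on which a linear model, of norm independent of $d$, has zero top-$k$ hinge loss. A learner making $Q$ statistical queries of tolerance $\delta$ nevertheless needs $Q/\delta^2=\Omega(d^{k-\varepsilon})$ to beat random guessing by a constant. This holds for arbitrary predictors and any number of guesses. It extends to gradient descent with clipped population gradients and Gaussian noise. Our examples satisfy a strengthened margin condition, under which we give an algorithm with $Q/\delta^2=\mathcal O(d^k)$. The optimal exponent under that condition is therefore exactly $k$. With the ordinary margin condition alone, $k+1$ classes can already require $\Omega(d^{2k-1})$.

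## 1 Introduction

When labels are ambiguous, a classifier is often allowed $k$ guesses. This makes data easier to fit, since the model may rank $k-1$ wrong labels above the correct one, by any amount. The natural hinge loss for this task is not convex when $k\geq2$.

Berrada et al. (2018) observed that deep networks train poorly with this loss, and that smoothing it with a temperature largely resolves the difficulty in their experiments. They also describe a trade-off: high temperatures ease optimization, while low temperatures represent the task more faithfully. One may hope that a better loss, annealing schedule or network would make top-$k$ learning as easy as top-1 learning, at least when a linear model fits the data perfectly.

We show that this is impossible in two standard models of gradient-based learning: statistical queries, and clipped population gradients with Gaussian noise. With $d$ features, and a fixed number of classes and weight norm, separable top-1 problems have statistical query cost $\mathcal O(d)$. We construct separable top-$k$ problems whose cost is $\Omega(d^{k-\varepsilon})$. Well below this cost, the learner cannot even discard a single label noticeably better than by chance. If $k$ and the weight norm grow suitably with $d$, the bound is superpolynomial.

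Our examples have non-negative scores, and the correct score exceeds $k$ times that of its $k$-th competitor by a margin. For all data with this property, we use elementary symmetric polynomials to obtain an algorithm of cost $\mathcal O(d^k)$. A second example shows that this cost is unattainable under the ordinary margin condition when $k\geq2$.

## 2 Related Work

**Top-$k$ Separability.** Lapin et al. (2015) introduced top-$k$ SVMs. The closest earlier result is due to Yang & Koyejo (2020). On top-$k$ separable data, they prove that the non-convex hinge loss is consistent for linear models, and give an example with $k=2$ where cross-entropy is not. Mao et al. (2024) extend this example to other losses. These results concern the minimizers of particular losses over linear models. Our bounds allow any loss, any predictor and more than $k$ guesses. The sample complexity of prediction with lists is studied by Charikar & Pabbaraju (2023) and Pabbaraju (2026).

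**Hardness of Learning.** Daniely (2016) proves conditional hardness for halfspaces with a small non-zero error. Diakonikolas et al. (2025) prove statistical query bounds for multi-class linear models with random label noise. Tiegel (2024) proves a $d^{\Omega(k)}$ bound for intersections of $k$ halfspaces, which is a binary task. Our setting requires a top-$k$ error of exactly zero, with arbitrarily many more classes than $k$. We are not aware of a published statistical query lower bound in this setting.

**Techniques.** We reuse several known ideas.

- Polynomials that detect parity on the central layers of the cube appear in Aspnes et al. (1994) and Daniely (2016).
- Lemma 1 is a two-level version of the pattern matrix calculation of Sherstov (2011). The treatment of Gaussian noise follows Abbe & Sandon (2020).
- Kühnemann et al. (2025) use $(k-1)$-wise independence to conceal $k$ bits that are never all equal to one.
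- Proposition 2 adapts the quadrature constructions of Diakonikolas et al. (2017) and Tiegel (2024).
- Our algorithm clears denominators as in Beigel et al. (1995). It then runs the Frank–Wolfe method (see Jaggi, 2013) with statistical queries, in the manner of Feldman et al. (2017).

## 3 Separable Top-k Classification

### 3.1 Background: Top-k SVM

The labels are $\mathcal Y=\{1,\dots,n\}$, the inputs lie in $[-1,1]^d$, and $1\leq k<n$. For a score vector $\mathbf s$, we write $s_{[k]}$ for its $k$-th largest entry and $\mathbf s_{\setminus y}$ for the vector without entry $y$. The elementary symmetric polynomial of degree $k$ is $\sigma_k$.

**Loss.** With $\mathbf e=\exp(\mathbf s/k\tau)$, the top-$k$ hinge loss and the smooth loss of Berrada et al. (2018) are:

$$
l_k(\mathbf s,y)=\max\{1+(\mathbf s_{\setminus y})_{[k]}-s_y,\,0\},\qquad
L_{k,\tau}(\mathbf s,y)=\tau\log\left(1+\frac{\exp(1/\tau)\,\sigma_k(\mathbf e_{\setminus y})}{e_y\,\sigma_{k-1}(\mathbf e_{\setminus y})}\right).
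$$

**Separability.** A distribution is *top-$k$ separable with norm $B\geq1$* if some matrix $W$, whose rows have $\ell_1$ norm at most $B$, satisfies $l_k(W\mathbf x,y)=0$ almost surely. It is *strongly* top-$k$ separable with norm $B$ if, for such a matrix, $\mathbf s=W\mathbf x$ almost surely satisfies:

$$
\mathbf s\geq0\qquad\text{and}\qquad s_y\geq1+k\,(\mathbf s_{\setminus y})_{[k]}. \tag{1}
$$

For $k=1$, the two notions agree up to adding a constant to all scores.

### 3.2 Learning Model

**Statistical Queries.** The learner adaptively chooses $Q\geq1$ functions $\phi(\mathbf x,y)\in[-1,1]$. For each, it receives $\mathbb E\phi$ up to an arbitrary error of at most $\delta\leq1$ (Kearns, 1998). Its *cost* is $C=Q/\delta^2$. Up to a logarithm, this is the number of evaluations used to answer the queries by sampling.

**Noisy Gradients.** At each of $T\geq1$ steps, the learner chooses a function $\phi(\mathbf x,y)\in\mathbb R^P$ with $\|\phi\|_2\leq1$. An example is the clipped gradient of any loss, for any network with $P$ parameters. It receives $\mathbb E\phi$ plus independent noise $\mathcal N(0,I/(Pb))$, where $b\geq1$. The total noise variance $1/b$ models a batch of size $b$. Its *cost* is $C=TPb$.

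**Prediction.** In both models the learner may be randomized, and its other computations are free. It returns any function $H$ that maps an input to at most $\ell$ labels. Its accuracy is $\Pr(y\in H(\mathbf x))$. With uniform labels, random guessing has accuracy $\ell/n$.

### 3.3 Bounds on the Cost

**Lower Bound.** Fix $k<n$ and $\varepsilon>0$. There are strongly top-$k$ separable distributions, with uniform labels and norm independent of $d$, such that every learner of cost $C$ has, on one of them, an expected accuracy of at most:

$$
\frac{\ell}{n}+\mathcal O\left(\sqrt{C/d^{\,k-\varepsilon}}\right) \tag{2}
$$

(Proposition 1 and Corollary 1 in Appendix B.2). On the same distributions, a linear model attains an arbitrarily small value of $L_{k,\tau}$ for every $\tau$. Corollary 1 also covers growing $n$ and $k$.

**Matching Upper Bound.** For fixed $k$, $n$, norm and target error, strongly separable data can be learned with $k$ guesses at statistical query cost $\mathcal O(d^k)$ (Proposition 3 in Appendix C). Hence $k$ is the smallest exponent that is valid for every fixed norm.

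**Ordinary Margins.** Without condition (1), and with $n=k+1$, the bound (2) holds with $d^{2k-1}$ in place of $d^{k-\varepsilon}$ (Proposition 2 in Appendix B.3).

## 4 Hard Distributions and a Matching Algorithm

### 4.1 Challenge

To mislead the learner, the classes should have nearly identical statistics. The score $s_j$ is at least one on class $j$, and we want it to be usually zero on the other classes. For its mean to be the same on every class, it must occasionally be large where it should be zero. We call this a *spike*.

Independent spikes can coincide in any number, which violates top-$k$ separability. We must therefore make them dependent, and make the dependence expensive to find. We use parity to conceal the behavior of each score. We couple the spikes so that any $k-1$ are independent, although no $k$ occur together. Finally, we hide the variables of each score among many decoys, so that the coupling can only be detected by locating $k$ groups at once.

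### 4.2 Construction

**Parameters.** Given an integer $r>k$, we set:

$$
h=r\lceil\ln 2n\rceil,\quad t=4hr,\quad B=(11r)^{4h},\quad L=\lceil d^{k/t}\rceil,\quad M=\left\lfloor\frac{d^{\,1-k/r}}{nB}\right\rfloor. \tag{3}
$$

**Scores.** For $\mathbf u\in\{\pm1\}^t$, let $c(\mathbf u)=\frac12\sum_i u_i$, which is an integer. We call $\mathbf u$ *even* or *odd* according to the parity of $c(\mathbf u)$. Since $4$ divides $t$, it is even exactly when $\prod_i u_i=1$. An odd string is a *spike* if $|c(\mathbf u)|>2h$, and is *quiet* otherwise. Let $\eta$ be the fraction of odd strings that are spikes. We define:

$$
p(\mathbf u)=\frac1{(h!)^4}\prod_{a\text{ odd},\ |a|<2h}\big(c(\mathbf u)-a\big)^2. \tag{4}
$$

This polynomial vanishes on quiet strings and is at least one elsewhere (Lemma 3).

**Class Distributions.** Given $y$, we draw a set $F\subseteq\mathcal Y\setminus\{y\}$ such that:

$$
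|F|\leq k-1,\qquad \Pr(J\subseteq F)=\eta^{|J|}\quad\text{for all }J\subseteq\mathcal Y\setminus\{y\}\text{ with }|J|\leq k-1. \tag{5}
$$

Such a distribution exists by Lemmas 3 and 4. Given $F$, we draw $n$ independent blocks. The block $\mathbf u_y$ is a uniform even string. For $j\in F$, the block $\mathbf u_j$ is a uniform spike. Every other block is a uniform quiet string. We denote the law of $(\mathbf u_1,\dots,\mathbf u_n)$ by $\mu_y$.

**Hiding.** This step applies to any distributions $(\mu_y)_{y\in\mathcal Y}$ on $m$ blocks of $t$ bits. Here $m=n$. The raw input is an array $\mathbf z\in\{\pm1\}^{m\times M\times t\times L}$. A *secret* $v$ selects a copy $a_j\leq M$ for each block $j$. It also selects a position $\beta_{j,i}\leq L$ and a sign $\xi_{j,i}$ for each bit. The hidden bits are:

$$
u_{j,i}=\xi_{j,i}\;z[j,a_j,i,\beta_{j,i}]. \tag{6}
$$

Under $\mathcal D_v$, the label $y$ is uniform, the hidden bits follow $\mu_y$, and the other entries of $\mathbf z$ are independent and uniform. Under the reference distribution $\mathcal D_0$, the pair $(\mathbf z,y)$ is uniform.

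**Features.** For every $(j,a)$, the vector $\mathbf x$ lists all products of at most $4h$ entries $z[j,a,i,\beta]$ with distinct indices $i$. It is padded with ones to length $d$. This map does not depend on $v$, and each score $s_j=p(\mathbf u_j)$ is linear in $\mathbf x$.

### 4.3 Algorithm

To return at most $k$ labels, it suffices to reject one label from every set $A$ of $k+1$ labels. Under condition (1), a polynomial of degree $k$ can make this decision (Lemma 5).

For $y\in A$, let $\psi_A(\mathbf x,y)$ be the vector with entries:

$$
\Big(\mathbb 1(j=y)-\frac1{k+1}\Big)\,\mathbf x^{\alpha},
$$

indexed by the labels $j\in A$ and the monomials $\mathbf x^\alpha$ of degree at most $k$. We set $\psi_A(\mathbf x,y)=0$ for $y\notin A$. We minimize the smooth convex objective:

$$
G_A(\mathbf w)=\mathbb E\Big[\mathbb 1(y\in A)\,\max\{1-\langle\mathbf w,\psi_A(\mathbf x,y)\rangle,0\}^2\Big].
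$$

**Algorithm 1** *Label Elimination*

**Require:** $k$, $n$, $B$ and a target error $\varepsilon\in(0,1)$.

1. Set $R=(k+1)^2(1+kB)^k$, $\ \varepsilon'=\varepsilon/n^{k+1}$, $\ \delta=\varepsilon'/(24R^2)$ and $T=\lceil\delta^{-1}\ln(2/\varepsilon')\rceil$.
2. For each set $A$ of $k+1$ labels, start from $\mathbf w_A=0$ and repeat $T$ times:
   - Query an estimate $\mathbf g$ of $\nabla G_A(\mathbf w_A)$, with error at most $4R\delta$ per entry.
   - Choose $\mathbf w'$ minimizing $\langle\mathbf g,\mathbf w'\rangle$ subject to $\|\mathbf w'\|_1\leq R$.
   - Update $\mathbf w_A\leftarrow(1-\delta)\mathbf w_A+\delta\mathbf w'$.
3. On input $\mathbf x$, reject from each $A$ one label $j$ minimizing $\langle\mathbf w_A,\psi_A(\mathbf x,j)\rangle$. Predict the labels that are never rejected.

## 5 Conclusion

In the two models considered, no choice of loss, temperature or architecture makes separable top-$k$ classification as cheap as separable top-1 classification, and additional guesses do not help to beat chance. On strongly separable data, the exponent of the dimension in the statistical query cost is exactly $k$.

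These are worst-case asymptotic results with large constants, and they do not conflict with the success of smooth losses on images. They also do not cover every algorithm. Like other examples based on parity, the distributions of Section 4.2 are vulnerable to Gaussian elimination on individual samples, and we make no claim about exact mini-batch gradients. Under the ordinary margin condition, we leave open whether the exponent stays bounded as the norm grows, even for $k=2$.

## A Hidden Variables: Properties

In this section, the $\mu_y$ are arbitrary distributions on $m$ blocks of $t$ bits, hidden as in (6). The secret $v$ is uniformly random. For a set $S$ of indices $(j,i)$, let $\kappa(S)$ be the number of blocks that it meets, and define:

$$
\hat\mu_y(S)=\mathbb E_{\mu_y}\prod_{(j,i)\in S}u_{j,i},\qquad \omega(S)=M^{\kappa(S)}L^{|S|}.
$$

### A.1 Bound on a Single Query

**Lemma 1.** *Suppose that $\omega(S)\geq1/\lambda$ whenever $S\neq\emptyset$ and $\hat\mu_y(S)\neq0$ for some $y$. Then every real function $\phi(\mathbf z,y)$ satisfies:*

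$$
\mathbb E_v\big(\mathbb E_{\mathcal D_v}\phi-\mathbb E_{\mathcal D_0}\phi\big)^2\leq\lambda\,\mathbb E_{\mathcal D_0}\phi^2. \tag{7}
$$

*Proof.* Fix $y$, and let $\hat\phi_y$ denote the Fourier coefficients of $\phi(\cdot,y)$. Let $S_v$ be the set of entries of $\mathbf z$ that hold the bits in $S$. A monomial containing an unselected entry has mean zero under $\mathcal D_v$ given $y$. Therefore:

$$
\Delta_y(v):=\mathbb E_{\mathcal D_v}[\phi\mid y]-\mathbb E_{\mathcal D_0}[\phi\mid y]
=\sum_{S\neq\emptyset}\hat\mu_y(S)\,\hat\phi_y(S_v)\prod_{(j,i)\in S}\xi_{j,i}.
$$

The set $S_v$ does not depend on the signs, so averaging over them removes the cross terms:

$$
\mathbb E_v\Delta_y(v)^2=\sum_{S\neq\emptyset}\hat\mu_y(S)^2\;\mathbb E_v\,\hat\phi_y(S_v)^2.
$$

For fixed $S$, the set $S_v$ is uniform over a family of $\omega(S)$ sets. These families are disjoint, because $S_v$ determines $S$. Since $|\hat\mu_y(S)|\leq1$, each squared Fourier coefficient of $\phi(\cdot,y)$ receives a weight of at most $\lambda$. Parseval's identity gives $\mathbb E_v\Delta_y(v)^2\leq\lambda\,\mathbb E_{\mathcal D_0}[\phi^2\mid y]$. We conclude by averaging over $y$ with Jensen's inequality. ∎

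### A.2 Bound on the Accuracy

**Lemma 2.** *Assume (7), and let the features be a fixed function of $\mathbf z$. For every learner of cost $C$ that predicts at most $\ell$ labels, in either model, there is a secret for which its expected accuracy is at most $\ell/n+2\sqrt{\lambda C}$. For statistical queries, this holds for a suitable choice of valid answers.*

*Proof.* Run the learner on $\mathcal D_0$, with exact answers in the case of statistical queries. Its output $H_0$ is independent of $v$, and has accuracy at most $\ell/n$ on $\mathcal D_0$. Apply (7) to $\mathbb 1(y\in H_0(\mathbf x))$. The accuracy of $H_0$ on $\mathcal D_v$ is then at most $\ell/n+\sqrt\lambda$ on average over $v$. Since $C\geq1$, it suffices to show that the runs on $\mathcal D_0$ and $\mathcal D_v$ are within total variation $\sqrt{\lambda C}$ on average.

For statistical queries, answer $\mathbb E_{\mathcal D_0}\phi$ whenever this is valid for $\mathcal D_v$, and $\mathbb E_{\mathcal D_v}\phi$ otherwise. Fix the random seed of the learner. By (7) and Markov's inequality, each of the $Q$ answers in the run on $\mathcal D_0$ is invalid with probability at most $\lambda/\delta^2$. The two runs thus differ with probability at most $\min\{1,\lambda C\}\leq\sqrt{\lambda C}$.

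For noisy gradients, let $\phi_1,\dots,\phi_T$ be the functions chosen in the run on $\mathcal D_0$. The chain rule gives:

$$
\mathrm{KL}\big(\text{run on }\mathcal D_0\,\big\|\,\text{run on }\mathcal D_v\big)
=\frac{Pb}2\sum_{i=1}^T\mathbb E\,\big\|\mathbb E_{\mathcal D_v}\phi_i-\mathbb E_{\mathcal D_0}\phi_i\big\|_2^2 .
$$

We apply (7) to each coordinate and use $\|\phi_i\|_2\leq1$. The average over $v$ is then at most $\lambda C/2$. Pinsker's and Jensen's inequalities bound the average total variation by $\sqrt{\lambda C}/2$. ∎

## B Hard Distributions: Properties

### B.1 Scores and Spikes

We write $\|p\|_1$ for the sum of the absolute coefficients of a polynomial. This norm is submultiplicative, and does not increase when $u_i^2$ is replaced by $1$.

**Lemma 3.** *With the parameters (3), the polynomial $p$ is zero on quiet strings and at least one on all other strings. It has degree at most $4h$, and $\|p\|_1\leq B$. Moreover, $\eta\leq1/n^2$.*

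*Proof.* There are $2h$ values of $a$ in (4). On a quiet string, one factor vanishes. On any other string, the numbers $c(\mathbf u)-a$ are $2h$ distinct non-zero integers. Their product is at least $(h!)^2$ in absolute value, so $p(\mathbf u)\geq1$.

Each linear factor has norm at most $t/2+2h\leq t$. Since $h!\geq(h/\mathrm e)^h$, we obtain $\|p\|_1\leq(\mathrm et/h)^{4h}=(4\mathrm er)^{4h}\leq B$.

Half of all strings are odd. By Hoeffding's inequality, for uniform $\mathbf u$:

$$
\eta\leq2\Pr\Big(\Big|\sum_iu_i\Big|>4h\Big)\leq4\exp(-8h^2/t)=4\exp(-2h/r)\leq1/n^2. \qquad ∎
$$

**Lemma 4.** *If $0\leq\eta\leq1/n$, there is a distribution that satisfies (5).*

*Proof.* All sets below are subsets of $\mathcal Y\setminus\{y\}$ with at most $k-1$ elements. We define:

$$
\nu(F)=\sum_{U\supseteq F}(-1)^{|U\setminus F|}\eta^{|U|}
=\eta^{|F|}\sum_{i=0}^{k-1-|F|}(-1)^i\binom{n-1-|F|}{i}\eta^i .
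$$

The terms of the last sum alternate in sign, starting from $1$. Their absolute values do not increase, because $n\eta\leq1$. Hence $\nu(F)\geq0$. Furthermore:

$$
\sum_{F\supseteq J}\nu(F)=\sum_{U\supseteq J}\eta^{|U|}\sum_{J\subseteq F\subseteq U}(-1)^{|U\setminus F|}=\eta^{|J|}.
$$

The case $J=\emptyset$ shows that $\nu$ is a probability distribution. ∎

### B.2 Lower Bound for Any Number of Classes

**Proposition 1.** *Let $1\leq k<n$ and $r>k$, and suppose that $M\geq1$ in (3). The distributions $\mathcal D_v$ of Section 4.2 have inputs in $\{\pm1\}^d$ and uniform labels, and satisfy the following.*

1. *Each is strongly top-$k$ separable with norm $B$.*
2. *Its separator $W$ satisfies $L_{k,\tau}(\gamma W\mathbf x,y)\leq n\tau\exp\big((k-\gamma)/k\tau\big)$ almost surely, for all $\gamma,\tau>0$.*
3. *Every learner of cost $C$ that predicts at most $\ell$ labels, in either model, has expected accuracy at most $\ell/n+2\sqrt{C/M^k}$ on some $\mathcal D_v$, with suitable valid answers in the case of statistical queries.*

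*Proof.* We first check that the features fit in dimension $d$. Since $L\leq2d^{k/t}$ and $t=4hr$, the number of features for each pair $(j,a)$ is:

$$
\sum_{i\leq4h}\binom ti L^i\leq(\mathrm erL)^{4h}\leq(2\mathrm er)^{4h}d^{k/r}\leq Bd^{k/r}.
$$

There are $nM$ pairs, so the total is at most $d$.

*Part 1.* Substitute (6) into the multilinear expansion of $p$. This writes $s_j=p(\mathbf u_j)$ as a linear function of $\mathbf x$ with norm at most $B$. By Lemma 3, we have $\mathbf s\geq0$, $s_y\geq1$, and $s_j=0$ outside $F\cup\{y\}$. Since $|F|\leq k-1$, it follows that $(\mathbf s_{\setminus y})_{[k]}=0$. This proves (1).

*Part 2.* Let $\mathbf e=\exp(\gamma\mathbf s/k\tau)$. Every set of $k$ incorrect labels contains a label $j$ with $e_j=1$, and removing it leaves the product unchanged. Hence $\sigma_k(\mathbf e_{\setminus y})\leq n\,\sigma_{k-1}(\mathbf e_{\setminus y})$. The claim follows from $e_y\geq\exp(\gamma/k\tau)$ and $\log(1+a)\leq a$.

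*Part 3.* Let $S\neq\emptyset$ satisfy $\hat\mu_y(S)\neq0$. If $\kappa(S)\geq k$, then $\omega(S)\geq M^k$.

Suppose instead that $\kappa(S)\leq k-1$. By (5), any $k-1$ of the events $\{j\in F\}$, for $j\neq y$, are independent and have probability $\eta$. A mixture of a uniform spike, with weight $\eta$, and a uniform quiet string is a uniform odd string. The blocks met by $S$ are therefore independent, and each is uniform on a parity class.

On a parity class, every monomial has mean zero except the constant and the product of all $t$ bits. Thus $S$ contains an entire block, and $\omega(S)\geq L^t\geq d^k\geq M^k$.

Lemmas 1 and 2 now apply with $\lambda=M^{-k}$. ∎

**Corollary 1.** *In Proposition 1, the parameter $r$ can be chosen as follows.*

1. *For fixed $k$, $n$ and $\varepsilon\in(0,1)$: $B$ is constant and $M^k=\Omega(d^{k-\varepsilon})$.*
2. *For fixed $k$ and $\varepsilon\in(0,1)$, there is $c_1>0$ such that, for all large $d$ and $k<n\leq d^{c_1}$: $B=n^{\mathcal O(1)}$ and $M^k\geq d^{k-\varepsilon}$.*
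3. *There is an absolute constant $c_2>0$ such that, if $k\ln(2k)\ln n\leq c_2\ln d$: $B\leq d^{1/4}$ and $M^k\geq d^{k/4}$.*

*Proof.* By (3), $2nB\leq n^{Kr\ln r}$ for an absolute constant $K$. Whenever the right-hand side below is at least one, we thus have:

$$
M\geq d^{\,1-k/r}\,n^{-Kr\ln r}.
$$

For the first two claims, take $r=\lceil2k^2/\varepsilon\rceil$ and $c_1=\varepsilon/(2kKr\ln r)$. Then $M\geq d^{1-\varepsilon/k}$ as soon as $n\leq d^{c_1}$. For the third, take $r=2k$ and $c_2=1/(8K)$, so that $n^{Kr\ln r}\leq d^{1/4}$. ∎

### B.3 Lower Bound for Ordinary Margins

We use a classical fact on quasi-orthogonal polynomials (Akhiezer, 1965, Chapter 1). Let $\mathrm{He}_k$ be the monic Hermite polynomial. For each real $a$, the polynomial $\mathrm{He}_k-a\,\mathrm{He}_{k-1}$ has real roots $\zeta_1(a)<\dots<\zeta_k(a)$, each continuous and strictly increasing in $a$. These roots carry a distribution $\rho_a$ with positive weights, whose moments up to degree $2k-2$ are those of $\mathcal N(0,1)$.

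**Proposition 2.** *Fix $k\geq2$ and $n=k+1$. For all large $d$, there is a family of top-$k$ separable distributions, with uniform labels and norm depending only on $k$, with the following property. Every learner of cost $C$ that predicts at most $\ell$ labels has expected accuracy at most $\ell/n+\mathcal O\big(\sqrt{C/d^{2k-1}}\big)$ on one of them, in the sense of Lemma 2.*

*Proof.* We number the labels $0,\dots,k$, and we do not use the parameters (3). Choose $\theta_j\in\big(\zeta_j(-j),\zeta_j(-j+1)\big)$ for $1\leq j\leq k$. These thresholds need not be ordered. Set $\theta_0=-\infty$ and $\theta_{k+1}=+\infty$, and consider the open sets:

$$
O_y=\{Z\in\mathbb R: Z<\theta_y\ \text{ or }\ Z>\theta_{y+1}\}.
$$

The first $y$ atoms of $\rho_{-y}$ are below $\theta_y$, and the others are above $\theta_{y+1}$. For $a\neq-y$ close enough to $-y$, the mixture $(\rho_{-y}+\rho_a)/2$ therefore has $2k$ distinct atoms, all in $O_y$.

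We now move to the cube. Let $Z(\mathbf u)=t^{-1/2}\sum_{i\leq t}u_i$, and round each atom to the nearest possible value of $Z$. Keep one weight unchanged. Choose the other $2k-1$ weights so that the moments of degree $0,\dots,2k-2$ equal those of $Z$ under uniform $\mathbf u$. This is a Vandermonde system. As $t\to\infty$, its nodes converge to distinct limits and its right-hand side converges, so its solution tends to the original positive weights. We fix $t$, depending only on $k$, such that for every $y$ the weights are positive and the rounded atoms lie in $O_y$.

Let $\mu_y$ draw $Z$ from this distribution, and then draw $\mathbf u$ uniformly given $Z$. By symmetrization, $\mathbb E[\prod_{i\in S}u_i\mid Z]$ is a polynomial in $Z$ of degree at most $|S|$. It is the same polynomial under $\mu_y$ and under the uniform distribution. Hence $\hat\mu_y(S)=0$ for $1\leq|S|\leq2k-2$.

Define $s_j=\sum_{i=1}^j(\theta_i-Z)$. If $Z<\theta_y$, then $s_y>s_{y-1}$. If $Z>\theta_{y+1}$, then $s_y>s_{y+1}$. Thus $s_y>\min_{j\neq y}s_j=(\mathbf s_{\setminus y})_{[k]}$ on the finite support of $\mu_y$. Scaling by a constant that depends only on $k$ makes the margin at least one.

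Finally, we hide the bits with $m=M=1$ and $L=\lfloor(d-1)/t\rfloor$. The features are the entries of $\mathbf z$, padded with ones, so the scores are linear in them. Lemmas 1 and 2 apply with $\lambda=L^{-(2k-1)}$. ∎

## C Algorithm: Correctness & Cost

**Lemma 5.** *Suppose that the distribution is strongly top-$k$ separable with norm $B$. For each set $A$ of $k+1$ labels, there is $\mathbf w^*$ with $\|\mathbf w^*\|_1\leq R$ and $G_A(\mathbf w^*)=0$.*

*Proof.* For $j\in A$, let $q_j=1+ks_j$ and $\pi_j=\prod_{i\in A\setminus\{j\}}q_i$, so that $\sum_j\pi_j=\sigma_k(\mathbf q)$. Each $\pi_j$ is a polynomial in $\mathbf x$ of degree at most $k$, with $\|\pi_j\|_1\leq(1+kB)^k$. Let block $j$ of $\mathbf w^*$ hold the coefficients of $-(k+1)\pi_j$. Then $\|\mathbf w^*\|_1\leq R$, and for $y\in A$:

$$
\langle\mathbf w^*,\psi_A(\mathbf x,y)\rangle=\sigma_k(\mathbf q)-(k+1)\pi_y .
$$

Consider an example with $y\in A$ that satisfies (1). Let $i$ have the lowest score among the $k$ labels of $A\setminus\{y\}$. Then $s_i\leq(\mathbf s_{\setminus y})_{[k]}$, so $s_y\geq1+ks_i$ and hence $q_y\geq1+kq_i$. Since every $q_j\geq1$:

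$$
\sigma_k(\mathbf q)-(k+1)\pi_y\;\geq\;\pi_i-k\pi_y\;=\;(q_y-kq_i)\prod_{j\in A\setminus\{i,y\}}q_j\;\geq\;1. \qquad ∎
$$

**Proposition 3.** *On every strongly top-$k$ separable distribution with norm $B$, Algorithm 1 predicts at most $k$ labels and has accuracy at least $1-\varepsilon$. Its statistical query cost is at most $d^k(nB/\varepsilon)^{\mathcal O(k)}$.*

*Proof.* Fix $A$, and write $G=G_A$. The iterates stay in the $\ell_1$ ball of radius $R$, and $\|\psi_A\|_\infty\leq1$. Each entry of $\nabla G$ is thus the mean of a function bounded by $2(1+R)\leq4R$. One query of tolerance $\delta$ estimates it within $4R\delta$.

By the choice of $\mathbf w'$, convexity and Lemma 5:

$$
\langle\nabla G(\mathbf w),\mathbf w'-\mathbf w\rangle\leq\langle\nabla G(\mathbf w),\mathbf w^*-\mathbf w\rangle+8R^2\delta\leq-G(\mathbf w)+8R^2\delta .
$$

The squared hinge has a $2$-Lipschitz derivative, and $\|\mathbf w'-\mathbf w\|_1\leq2R$. Therefore:

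$$
G\big(\mathbf w+\delta(\mathbf w'-\mathbf w)\big)\leq G(\mathbf w)+\delta\langle\nabla G(\mathbf w),\mathbf w'-\mathbf w\rangle+4R^2\delta^2\leq(1-\delta)G(\mathbf w)+12R^2\delta^2 .
$$

Since $G(0)\leq1$, the final iterate satisfies $G(\mathbf w_A)\leq(1-\delta)^T+12R^2\delta\leq\varepsilon'$.

We have $\sum_{j\in A}\psi_A(\mathbf x,j)=0$, so the label $j$ rejected from $A$ satisfies $\langle\mathbf w_A,\psi_A(\mathbf x,j)\rangle\leq0$. If it is the correct label, the example incurs a loss of at least one in $G_A$. This has probability at most $\varepsilon'$. A union bound over the at most $n^{k+1}$ sets $A$ bounds the error by $\varepsilon$. At most $k$ labels survive, because every set of $k+1$ labels loses a member.

There are at most $(d+1)^k$ monomials of degree at most $k$. Hence $Q\leq n^{k+1}(k+1)(d+1)^kT$. Since $k<n$, both $T$ and $1/\delta$ are at most $(nB/\varepsilon)^{\mathcal O(k)}$, which gives the stated cost. ∎
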